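# A POLYNOMIAL–EXPONENTIAL DICHOTOMY FOR NON-BAYESIAN SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

This paper asks which belief-pooling heuristics allow a society to learn a finite-valued state in a reasonable amount of time. We consider all continuous rules that map the weighted distribution of neighbors' current beliefs into a belief, with no restriction on functional form. A rule is *reliable* if every society that mixes it with DeGroot's rule learns in time polynomial in the network's commute time, provided that for each state some agent's signals distinguish it from all mixtures of the others. We prove that a rule is reliable if and only if it gives every state at least the harmonic mean of the probabilities that neighbors give it. A violation at a single profile of beliefs suffices to construct directed networks, populated by users of the rule and DeGroot agents, in which learning takes exponentially long although every agent could learn alone. When information is only collectively sufficient, the same inequality characterizes the closure of the set of rules that learn in polynomial time.

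KEYWORDS: Social networks, imperfect recall, opinion pooling, learning time.

## 1. INTRODUCTION

PEOPLE WHO LEARN FROM ONE ANOTHER rarely reconstruct the history behind the opinions they hear. They average those opinions, defer to the most confident speaker, or set aside views that seem extreme. Since there are countless such heuristics, a theory of boundedly rational learning needs a way to tell which of them work without analyzing each in turn.

Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ, take up this task for agents with imperfect recall. Their most general learning theorem concerns weakly-separable rules, which apply one smooth, increasing, homogeneous function to each state and then normalize. Unanimous rules of this kind lead to learning when their logarithmic curvature lies in $[-1,1]$, and examples show that learning can fail outside that interval. Three questions remain. What condition is necessary? What happens for rules that are not weakly separable? And how long does learning take?

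In this paper, we answer the three questions with one inequality. We consider every continuous rule that turns a weighted list of current beliefs into a new belief. We call such a rule *reliable* if any society that mixes it with the rule of DeGroot (1974) learns in time polynomial in the network's commute time, as long as each state can be recognized by some agent. Our main theorem states that a rule is reliable if and only if *the probability it assigns to each state is at least the weighted harmonic mean of the neighbors' probabilities of that state*. We refer to this as the harmonic bound.

The two sides of the characterization are far apart. If all agents respect the bound, possibly through different rules, the learning time is at most of order $M^2\log M$, where $M$ is the commute time. If a rule violates the bound anywhere, there are directed networks of $n$ agents, with $M=O(n^2)$, in which learning takes at least $e^{cn}$ periods. In these networks, most agents follow DeGroot's rule, and every agent would learn in isolation in a time independent of $n$. The failure occurs from any full-support prior with probability bounded away from zero. From a suitable prior, it occurs on bounded-degree networks with probability tending to one.

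The characterization turns several common modeling assumptions into conclusions. A reliable rule must be unanimous, must agree with DeGroot's rule to first order near any interior consensus, and can never disregard a dissenting minority. With three or more states, weighting each opinion by a nonconstant function of that opinion, such as its confidence, is always unreliable. We also find two rules, each of which learns in polynomial time on its own, whose mixture can take exponentially long.

We then consider societies in which the state is identified only by combining different agents' signals. A slight strengthening of the harmonic bound again yields polynomial learning. The stronger condition holds for all the rules covered by MTJ's curvature condition, and for an arbitrarily small perturbation of any reliable rule. For this problem, our characterization is therefore exact up to closure. An example shows that the qualification is needed.

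Our paper builds on the model of Jadbabaie et al. (2012) and MTJ. The observation that reciprocal beliefs generate a supermartingale is taken from the proof of MTJ's Theorem 7, where the harmonic bound arises as an intermediate consequence of their curvature assumption. Our contribution is to show that the bound is necessary, and that it yields polynomial learning with no further structure on the rule. Oukaci, Rodríguez Farrés, and Cerquides (2026) extend MTJ's sufficient condition to time-varying rules and weights and bound the asymptotic rates, while retaining weak separability and the curvature restriction. Nedić, Olshevsky, and Uribe (2017) give finite-time bounds for log-linear pooling, and Kayaalp et al. (2022) compare the asymptotic rates of linear and log-linear pooling. Cerreia-Vioglio, Corrao, and Lanzani (2024) study general nonlinear aggregators in the setting of Golub and Jackson (2010), where signals arrive only once.

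Two ideas from outside this literature are also related. Vovk and Wang (2021) and Wang (2025) show that averaging is essentially the only admissible way to merge arbitrarily dependent e-values, a static counterpart of our bound. Prelec, Seung, and McCoy (2017) observe that a distribution of posteriors can be consistent with any state being true. A version of their observation is the first step of our lower bound.

Section 2 describes the model, and Section 3 contains the characterization. Section 4 develops its implications, and Section 5 treats dispersed information. All proofs are in the Appendix.

## 2. SETUP

A group of $n\ge2$ agents seeks to learn a state $\theta$ from a finite set $\Theta$ with $m\ge 2$ elements. Let $\Delta$ denote the set of beliefs over $\Theta$, and let $\Delta^\circ$ denote those with full support. Agents start from a common prior $\mu_0\in\Delta^\circ$.

In each period $t\ge1$, agent $i$ receives a signal $\omega_{it}$ from a finite set, drawn from a full-support distribution $\ell_i^\theta$. Given the state, signals are independent across agents and periods. The network is an irreducible row-stochastic matrix $A=[a_{ij}]$, where $a_{ij}$ is the attention that $i$ pays to $j$. Self-weights are allowed. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

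### 2.1. *Pooling Rules*

At time $t$, agent $i$ faces the distribution of reports $P_{it}=\sum_j a_{ij}\delta_{\mu_{jt}}$, where $\delta_\mu$ is the point mass at $\mu$. She pools these reports into an interim belief and then applies Bayes' rule to her next signal:

$$\zeta_{it}=F_i(P_{it}),\qquad \mu_{it+1}=\mathrm{BU}(\zeta_{it};\omega_{it+1}).$$

DEFINITION 1: A *pooling rule* is a map $F$ from finitely supported distributions on $\Delta^\circ$ to $\Delta^\circ$ such that, for each $k$, $F(\sum_{j\le k}a_j\delta_{\mu_j})$ is jointly continuous in the probability vector $a$ and the beliefs $\mu_1,\dots,\mu_k$.

A pooling rule satisfies imperfect recall and can be used in a neighborhood of any size. It distinguishes among reports, including the agent's own, only through their content and their weights. We do not assume label neutrality, monotonicity, separability, homogeneity, smoothness, or unanimity.

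Two averages play a special role:

$$D(P)(\theta)=\int\mu(\theta)\,dP(\mu),\qquad H(P)(\theta)=\left(\int\frac{dP(\mu)}{\mu(\theta)}\right)^{-1}.$$

The first is DeGroot's rule. The second satisfies $H(P)\le D(P)$ and in general sums to less than one.

### 2.2. *Learning Time*

A *society* consists of a network, signal structures, and a pooling rule for each agent. For $\epsilon\in(0,1)$, its *learning time* $T(\epsilon)$ is the smallest $T$ such that

$$\mathbb P^\theta\big(\mu_{it}(\theta)\ge1-\epsilon\text{ for all }i\text{ and all }t\ge T\big)\ge1-\epsilon\quad\text{for every }\theta.$$

Agents learn almost surely exactly when $T(\epsilon)$ is finite for all $\epsilon$.

Learning may be slow because of bottlenecks in the network or because signals are weak, and neither should count against a rule. To account for the network, consider the Markov chain with transition matrix $A$. Its *commute time* $M$ is the largest, over pairs $i\ne j$, of the expected time to travel from $i$ to $j$ and back. We always have $M\ge n$. On an undirected network in which agents weight their neighbors equally, $M\le2n^3$ (Lemma A.1).

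To account for the signals, fix $\sigma\in(0,1)$. Agent $i$ is an *expert* on $\theta$ if $\ell_i^\theta$ is at distance at least $\sigma$ from the convex hull of $\{\ell_i^{\hat\theta}:\hat\theta\ne\theta\}$. A society is *$\sigma$-informed* if all signal probabilities are at least $\sigma$ and there is an expert on each state. This holds for some $\sigma$ as soon as one agent's signal distributions are linearly independent. With two states, it only requires that someone's signal be informative.

DEFINITION 2: Fix the prior. A pooling rule $F$ is *reliable* if, for all $\sigma$ and $\epsilon$, there is a polynomial $Q$ such that $T(\epsilon)\le Q(M)$ in every $\sigma$-informed society in which each agent uses either $F$ or $D$.

Reliability thus asks that a heuristic keep working when other people follow the canonical one. Section 4.2 examines the role of this requirement.

## 3. RELIABLE RULES

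We now state the condition on which our results rest.

HARMONIC BOUND: $F(P)(\theta)\ge H(P)(\theta)$ for all $P$ and all $\theta$.

THEOREM 1: *For any full-support prior, a pooling rule is reliable if and only if it satisfies the harmonic bound.*

Equivalently, the reliable rules are those that first give each state its harmonic mean and then allocate the remaining probability in any continuous way.

To see why the harmonic mean appears, suppose that a large crowd starts from a belief $z$ and that each member updates on one private signal. Bayes' rule implies $\mathbb E^\theta[1/\mu(\theta)]=1/z(\theta)$. Hence, if $\theta$ is true, the harmonic mean of the crowd's posteriors on $\theta$ recovers its starting belief. A rule that falls below this mean turns a round of informative signals into a step away from the truth. Since any state may be the true one, the bound must hold for all of them.

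The next two subsections establish quantitative forms of the two directions.

### 3.1. *Polynomial Learning*

THEOREM 2: *If a society is $\sigma$-informed and every agent's rule satisfies the harmonic bound, then*

$$T(\epsilon)\le1+\frac{32M^2}{\sigma^3}\log\frac{2M}{\epsilon^3\min_\theta\mu_0(\theta)}.$$

The bound does not depend on the rules, so any collection of reliable rules can be mixed freely. The proof uses only the inequalities $\zeta_{it}\ge H(P_{it})$. It therefore also covers agents whose pooling depends on time, history, or their neighbors' identities, provided that these inequalities hold for a fixed matrix $A$.

The argument tracks the centrality-weighted odds against the truth. Pooling cannot raise this quantity, and signals leave its expectation unchanged. An expert's signal adds variance, which drives its square root down. The difficulty is that the expert may hold only a tiny share of the total odds. We handle this by tilting the centralities, so that the movement of odds toward the expert also counts as progress.

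### 3.2. *Exponential Traps*

THEOREM 3: *Suppose that a pooling rule satisfies $F(P)(\theta)<H(P)(\theta)$ for some $P$ and $\theta$, and let $H(P)(\theta)<\bar p<1$. In each of the cases below, there exist $\sigma,c>0$ and $\sigma$-informed societies of arbitrarily large size $n$, with $M=O(n^2)$, in which every agent is an expert on every state and uses $F$ or $D$, and in which the event*

$$\frac1n\sum_{i=1}^n\zeta_{it}(\theta)\le\bar p\quad\text{for all }1\le t\le e^{cn}\tag{1}$$

*has the stated $\mathbb P^\theta$-probability.*

(a) *For a suitable prior, the probability is at least $1-e^{-cn}$, and the networks have bounded in- and out-degrees.*

(b) *For any given full-support prior, the probability is at least $c$.*

*In both cases, $T(\epsilon)\ge e^{cn}$ for some $\epsilon>0$ independent of $n$.*

Together with Theorem 2, this result leaves no intermediate case between polynomial and exponential worst-case learning times. The network is not to blame: if the users of $F$ switched to DeGroot's rule, the same society would learn in polynomial time. The theorem concerns delay, and does not assert that a given finite society fails to learn as $t\to\infty$.

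The obstacle in the proof is that we know nothing about $F$ away from one profile. The society must keep recreating that profile, even though $F$ may also disturb the relative probabilities of the false states. We let DeGroot agents repair this disturbance. Some of them receive signals whose distribution in state $\theta$ is almost a mixture of their distributions in the other states. Averaging their posteriors pulls the false states back toward fixed proportions, while revealing very little about $\theta$. If the users of $F$ receive a small weight $\eta$, they lower the belief in $\theta$ by an amount of order $\eta$ per round. The repair raises it only by order $\eta^2$. The net effect is a barrier that sampling noise takes exponentially long to cross.

Our networks have zero self-weights, but this is inessential. Over a finite horizon, beliefs are continuous in $A$. We can therefore replace $A$ by $(1-a)A+aI$, with $a>0$ small and dependent on $n$, at the cost of an arbitrarily small increase in $\bar p$.

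## 4. IMPLICATIONS

### 4.1. *Behavioral Restrictions*

Theorem 1 reduces the study of a heuristic to checking an inequality. We first use it to reinterpret the curvature interval of MTJ.

EXAMPLE 1: Let $F(P)(\theta)$ be proportional to the power mean $\psi_\xi$, of order $\xi$, of the reports on $\theta$. If $\xi\in[-1,1]$, this mean lies between $H$ and $D$. The normalizing constant is then at most one, and the harmonic bound holds.

Conversely, let report $j$ put probability $sx_j$ on each state other than $\theta$, and let $s\to0$. The bound for an unlikely state requires $\psi_\xi(x)\ge\psi_{-1}(x)$. The bound for $\theta$, expanded to first order in $s$, requires $\psi_\xi(x)\le\psi_1(x)$. The two ends of the interval $[-1,1]$ are thus the same inequality, applied to unlikely and to likely states.

The next result collects restrictions that do not rely on separability.

PROPOSITION 1: *Let $F$ be reliable.*

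(a) *If every report in $P$ gives each state probability at least $b>0$, then*
$$\|F(P)-D(P)\|\le\frac2b\sum_\theta\operatorname{Var}_P\big(\mu(\theta)\big).$$
*In particular, $F(\delta_\mu)=\mu$.*

(b) *If $\nu\ne\mu$ and $a\in(0,1)$, then $F((1-a)\delta_\mu+a\delta_\nu)\ne\mu$.*

(c) *If $m\ge3$ and $F(P)=\int w(\mu)\mu\,dP\big/\int w(\mu)\,dP$ for a continuous function $w>0$, then $w$ is constant.*

Part (a) provides a foundation for DeGroot's model that rests on performance: linear averaging is the first-order approximation to every reliable heuristic. Part (b) excludes trimmed means and any other rule that discards a small enough minority. Part (c) excludes giving extra weight to confident opinions, or to moderate ones.

### 4.2. *Homogeneous Societies*

With two states, the DeGroot agents in Theorem 3 are not needed for monotone rules. We call $F$ *monotone* if raising a report's probability of a state never lowers the pooled probability of that state.

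PROPOSITION 2: *Suppose that $m=2$ and that $F$ is monotone with $F(P)(\theta)<H(P)(\theta)$ for some $P$ and $\theta$. There are a prior, a common informative signal structure, and $c>0$ with the following property. For all large $n$, if all agents use $F$ and $a_{ij}=1/n$, then with $\mathbb P^\theta$-probability at least $1-e^{-cn}$ we have $\zeta_{it}(\theta)\le H(P)(\theta)$ for all $i$ and all $t\le e^{cn}$.*

With more states, the interaction between different heuristics becomes a source of failure in its own right.

EXAMPLE 2: Let $m\ge3$, let $\pi\in\Delta^\circ$ be nonuniform, and let $F$ be the weighted average in Proposition 1(c) with $w(\mu)=1/(\pi\cdot\mu)$. Suppose that all agents use $F$. The reweighted beliefs $\pi(\theta)\mu_{it}(\theta)/(\pi\cdot\mu_{it})$ then evolve exactly as in a DeGroot society, because reweighting commutes with Bayes' rule. By Theorem 2, every $\sigma$-informed society of $F$ users learns in polynomial time, as does every such society of DeGroot users. Yet $w$ is not constant, so some societies that mix the two rules take exponentially long.

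## 5. DISPERSED INFORMATION

We now drop the assumption that experts exist. A society is *$\sigma$-identified* if all signal probabilities are at least $\sigma$ and, for every $\theta\ne\hat\theta$, some agent has $\|\ell_i^\theta-\ell_i^{\hat\theta}\|\ge\sigma$. This is a quantitative form of the usual requirement of collective identifiability. We call a rule *fully reliable* if Definition 2 holds for all $\sigma$-identified societies.

With two states, the two notions of reliability coincide. With more, an agent may need to hear from others about states that she cannot rule out herself, and it matters where she places the probability left over by the harmonic mean.

PROPOSITION 3: *With three states and a uniform prior, there is a reliable rule under which a $\sigma$-identified society of two agents, for some $\sigma>0$, fails to learn with positive probability.*

This failure is confined to the boundary of the set of reliable rules. We say that $F$ has *margin* $\kappa\in(0,1]$ if

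$$F(P)(\theta)\ge\big(1+\kappa\|F(P)-D(P)\|\big)H(P)(\theta)\quad\text{for all }P\text{ and }\theta.\tag{2}$$

In words, the harmonic bound has some slack whenever the rule departs from linear averaging.

THEOREM 4: *If a society is $\sigma$-identified and every agent's rule has margin $\kappa$, then $T(\epsilon)\le CM^{10}/\kappa$, where $C$ depends only on $\sigma$, $\epsilon$, and the prior. In particular, all agents learn almost surely.*

We have not optimized the exponent. As with Theorem 2, the proof only requires (2) to hold for the realized interim beliefs.

To see the scope of the condition, suppose that $F=\psi/Z$, where $H\le\psi\le D$ state by state and $Z=\sum_\theta\psi(\theta)$. Both $F$ and $D$ dominate $\psi$, so $\|F-D\|\le2(1-Z)$. Moreover, $F\ge H/Z\ge(2-Z)H$. Such a rule therefore has margin $1/2$. By MTJ's Lemmas A.9 and A.10, every unanimous weakly-separable rule with logarithmic curvature in $[-1,1]$ has this form, with weights $a_{ij}$ given by its derivatives at consensus. Theorem 4 thus contains their Theorem 7(a) and adds a polynomial time bound.

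More generally, mixing any reliable rule with a small amount of the normalized harmonic mean creates a margin. This gives our last result.

COROLLARY 1: *A pooling rule is a uniform limit of fully reliable rules if and only if it satisfies the harmonic bound.*

## APPENDIX A: PROOFS

NOTATION: We fix the true state $\theta$ and write $\mathbb P$ and $\mathbb E$ for $\mathbb P^\theta$ and $\mathbb E^\theta$. Let $\mathcal F_t$ be generated by all signals up to time $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The row vector $v$ is the stationary distribution of $A$, and $\gamma=\sigma^3/(64M^2)$. We use Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_{t\ge T}X_t\ge a\mid\mathcal F_T)\le X_T/a$.

LEMMA A.1: (a) *For every $j$, $v_j\ge1/M$. Hence $M\ge n$.*

(b) *For every $k$, there is a row vector $g$ with $0\le g\le Mv$ and $gA=g-v+e_k$, where $e_k$ is the $k$th unit vector.*

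(c) *$M\le2n/\min\{v_ia_{ij}:a_{ij}>0\}$.*

PROOF: Let $h_{jk}$ be the expected time for the chain to reach $k$ from $j$, with $h_{kk}=0$. For $j\ne k$, the expected number of visits to $j$ before reaching $k$, starting from $j$ and counting time zero, equals $v_j(h_{jk}+h_{kj})$. This identity holds for every finite irreducible chain (Aldous and Fill (2002, Chapter 2)). The number of visits is at least one, which gives (a).

For (b), start the chain from $v$, and let $g_j$ be the expected number of visits to $j$ strictly before $k$ is reached. The identity and the strong Markov property give $g_j\le Mv_j$. Multiplying by $A$ shifts the counting window forward by one step. This removes the initial position, which has law $v$, and adds the final position $k$.

For (c), the mean return time to $i$ is $1/v_i=1+\sum_ja_{ij}h_{ji}$. Thus $h_{ji}\le1/(v_ia_{ij})$ whenever $a_{ij}>0$, and we sum these bounds along directed paths. On an undirected network with equal weights, $v_i$ is proportional to the size of $i$'s neighborhood, so each positive $v_ia_{ij}$ is at least $1/n^2$. *Q.E.D.*

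The next lemma combines the correction $g$ with a fractional-moment estimate, a standard device for products of random weights (see, e.g., Comets and Vargas (2006)).

LEMMA A.2: *Let $(u_t)_{t\ge r}$ be nonnegative adapted vectors with $u_{it+1}\le R_{it+1}(Au_t)_i$. Suppose that, given $\mathcal F_t$, the variables $R_{it+1}$ are independent, have mean one, and lie in $[0,1/\sigma]$. Suppose also that $\mathbb E_t|R_{kt+1}-1|\ge\sigma$ for a fixed $k$ and all $t\ge r$. Then*

$$\mathbb E_r\sqrt{v\cdot u_t}\le e^{-\gamma(t-r)}\sqrt{2\,v\cdot u_r}.$$

PROOF: Put $\beta=\sigma^3/(8M^2)$ and $w=v+\beta g$, with $g$ as in Lemma A.1. Let $b=wA=w-\beta v+\beta e_k$. Since $v\le w\le2v$ and $vA=v$, we also have $v\le b\le2v$. It therefore suffices to show that

$$\mathbb E_t\sqrt{b\cdot u_{t+1}}\le(1-\gamma)\sqrt{b\cdot u_t}.$$

This is trivial if $u_t=0$. Otherwise, write $y=Au_t$ and normalize so that $b\cdot u_t=w\cdot y=1$. Then $1/2\le v\cdot y\le1$. We have $b\cdot u_{t+1}\le Y$, where $Y=\sum_ib_iR_{it+1}y_i$ satisfies

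$$0\le Y\le2/\sigma,\qquad\mathbb E_tY\le1-\beta/2+\beta y_k,\qquad\operatorname{Var}_tY\ge(\sigma y_k/M)^2.$$

The last inequality uses independence and $b_k\ge v_k\ge1/M$. Because $(\sqrt Y+1)^2\le8/\sigma$,

$$\sqrt Y=\frac{1+Y}2-\frac{(Y-1)^2}{2(\sqrt Y+1)^2}\le\frac{1+Y}2-\frac\sigma{16}(Y-1)^2.$$

Taking expectations and maximizing over $y_k$ gives

$$\mathbb E_t\sqrt Y\le1-\frac\beta4+\frac{\beta y_k}2-\frac{\sigma^3y_k^2}{16M^2}\le1-\frac\beta4+\frac{\beta^2M^2}{\sigma^3}=1-\gamma.$$

*Q.E.D.*

### *Proof of Theorem 1*

DeGroot's rule satisfies the harmonic bound, so sufficiency follows from Theorem 2. Necessity follows from Theorem 3(b), since no polynomial in $M=O(n^2)$ bounds $e^{cn}$. *Q.E.D.*

### *Proof of Theorem 2*

Define the odds against the truth, their weighted sum, and the slack in the harmonic bound by

$$x_{it}=\frac1{\mu_{it}(\theta)}-1,\qquad V_t=v\cdot x_t,\qquad s_{it}=\frac1{H(P_{it})(\theta)}-\frac1{\zeta_{it}(\theta)}\ge0.$$

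The interim odds against $\theta$ equal $(Ax_t)_i-s_{it}$. By Bayes' rule,

$$x_{it+1}=R_{it+1}\big((Ax_t)_i-s_{it}\big),\qquad R_{it+1}=\sum_{\hat\theta\ne\theta}\frac{\zeta_{it}(\hat\theta)}{1-\zeta_{it}(\theta)}\,\frac{\ell_i^{\hat\theta}(\omega_{it+1})}{\ell_i^\theta(\omega_{it+1})}.$$

Given $\mathcal F_t$, the factors $R_{it+1}$ are independent, have mean one, and lie in $[0,1/\sigma]$. Hence

$$\mathbb E_tV_{t+1}=V_t-v\cdot s_t,\qquad V_{t+1}\le V_t/\sigma.\tag{3}$$

In particular, $V_t$ and $\sqrt{V_t}$ are supermartingales. By Lemma A.1(a), $x_{it}\le MV_t$, so

$$V_t\le\epsilon/M\quad\Longrightarrow\quad\mu_{it}(\theta)\ge1-\epsilon\text{ for all }i.\tag{4}$$

Now let $k$ be an expert on $\theta$. The quantity $\mathbb E_t|R_{kt+1}-1|$ is the distance between $\ell_k^\theta$ and a mixture of her other signal distributions, and so is at least $\sigma$. Lemma A.2 and Ville's inequality yield

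$$\mathbb P\Big(\sup_{t\ge T}V_t>\epsilon/M\Big)\le e^{-\gamma T}\sqrt{2MV_0/\epsilon}.$$

The right-hand side is at most $\epsilon$ once $T\ge(2\gamma)^{-1}\log(2MV_0/\epsilon^3)$. Since $V_0\le1/\mu_0(\theta)$, the claim follows from (4). *Q.E.D.*

### *Proof of Theorem 3*

Write $P=\sum_jb_j\delta_{\nu_j}$ with all $b_j>0$. Let $p^*=H(P)(\theta)$, and define $\epsilon_0>0$ by $F(P)(\theta)=p^*-4\epsilon_0$. Set

$$z^*(\hat\theta)=p^*\sum_jb_j\frac{\nu_j(\hat\theta)}{\nu_j(\theta)}\qquad(\hat\theta\in\Theta).$$

Then $z^*\in\Delta^\circ$ and $z^*(\theta)=p^*$. Let $\Theta'=\Theta\setminus\{\theta\}$, and let $q$ be $z^*$ conditioned on $\Theta'$. We also view $q$ as a belief with $q(\theta)=0$.

*Signals.* We use three kinds of signals, with a small parameter $\alpha>0$. When an agent receives several, they are conditionally independent.

- The *weak signal* takes values in $\Theta$, with $\ell^{\hat\theta}(\omega)=(1-\alpha)/m+\alpha\mathbb I_{\{\omega=\hat\theta\}}$. It moves any belief by $O(\alpha)$, uniformly on $\Delta$.
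- The *reporting signal* takes the value $j$ with probability $\ell^{\hat\theta}(j)=p^*b_j\nu_j(\hat\theta)/(\nu_j(\theta)z^*(\hat\theta))$. Thus $\ell^\theta(j)=b_j$ and $\mathrm{BU}(z^*;j)=\nu_j$.
- The *stabilizing signal* takes values in $\Theta'$, with $\ell^\theta=q$ and $\ell^{\hat\theta}=(1-\alpha)\delta_{\hat\theta}+\alpha q$ for $\hat\theta\in\Theta'$.

Every agent receives a weak signal in every period. All agents are therefore experts on all states, for some $\sigma>0$ that does not depend on the size of the society.

*Cells.* A cell has $k+3$ agents. Its first layer consists of $k$ *reporters*, who also receive reporting signals, and a *stabilizer*, who also receives a stabilizing signal. Its second layer consists of a user of $F$, who places weight $1/k$ on each reporter, and a *relay*, who places weight one on the stabilizer. Everyone except the user of $F$ follows DeGroot's rule.

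For a small parameter $\eta>0$, the cell's *output* is $1-\eta$ times the relay's posterior plus $\eta$ times the posterior of the user of $F$. Suppose that the first layer shares the interim belief $z$ at time $t$. The output at time $t+2$ then has conditional mean

$$\Phi(z)=(1-\eta)B_\alpha(z)+\eta G_\alpha(z),$$

where $B_\alpha(z)$ and $G_\alpha(z)$ are the expected posteriors of the relay and the user of $F$.

When $\alpha=0$ and $z=z^*$, the reporters' posteriors are independent draws from $P$. By the law of large numbers and continuity of $F$ in the weights, $G_0(z^*)\to F(P)$ as $k\to\infty$. Fix $k$ such that $G_0(z^*)(\theta)\le p^*-3\epsilon_0$ and $3/k\le\bar p-p^*$. For this $k$, $G_\alpha(z)$ is a finite sum that is continuous in $(\alpha,z)$. Hence there is $r\in(0,p^*)$ such that, for all small $\alpha$,

$$G_\alpha(z)(\theta)\le p^*-2\epsilon_0\quad\text{whenever }z\in\Delta^\circ\text{ and }\|z-z^*\|\le2r.\tag{5}$$

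For $\alpha>0$, the map $B_\alpha$ is continuous on all of $\Delta$. As $\alpha\to0$, it converges to the belief $B_0(z)$ given by

$$B_0(z)(\hat\theta)=\frac{q(\hat\theta)z(\hat\theta)}{z(\theta)q(\hat\theta)+z(\hat\theta)}\qquad(\hat\theta\in\Theta').\tag{6}$$

The convergence is uniform on any set where the coordinates in $\Theta'$ are bounded away from zero, because the denominators in Bayes' rule are then bounded away from zero too.

*The barrier.* For a belief $z$ that is positive on $\Theta'$, let $\operatorname{osc}(z)$ be the ratio of the largest to the smallest of the numbers $z(\hat\theta)/q(\hat\theta)$, $\hat\theta\in\Theta'$. Define

$$c_0=\frac{1-p^*}2\min_{\Theta'}q,\qquad\rho=\frac{12\eta}{c_0(1-p^*)},\qquad\mathcal K=\{z\in\Delta:z(\theta)\le p^*,\ \operatorname{osc}(z)\le1+\rho\}.$$

LEMMA A.3: *The following holds for all sufficiently small $\eta$. Let $z\in\mathcal K$ and $g,z'\in\Delta$ satisfy*
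$$\|z'-(1-\eta)B_0(z)-\eta g\|\le\eta^2.$$
*Suppose that either $\|z-z^*\|>r$ or $g(\theta)\le p^*-\epsilon_0$. Then $z'\in\mathcal K$.*

PROOF: Take $\eta\le c_0/4$ small enough that $\rho\le1/2$. Write $p=z(\theta)$ and $z(\hat\theta)=(1-p)q(\hat\theta)h_{\hat\theta}$ for $\hat\theta\in\Theta'$. The $q$-average of the $h_{\hat\theta}$ is one. Their extreme values therefore satisfy $h_-\le1\le h_+$, and $|h_{\hat\theta}-1|\le\rho$. By (6),

$$\frac{B_0(z)(\hat\theta)}{q(\hat\theta)}=\frac{(1-p)h_{\hat\theta}}{p+(1-p)h_{\hat\theta}},$$

which is increasing in $h_{\hat\theta}$. It follows that $z$ and $B_0(z)$ are both at least $c_0$ on $\Theta'$, and that

$$\operatorname{osc}\big(B_0(z)\big)=1+\frac p{p+(1-p)h_+}\Big(\frac{h_+}{h_-}-1\Big)\le1+p^*\rho.$$

Each coordinate of $z'$ is within $2\eta$ of that of $B_0(z)$. Hence

$$\operatorname{osc}(z')\le(1+p^*\rho)\frac{1+2\eta/c_0}{1-2\eta/c_0}\le1+p^*\rho+\frac{12\eta}{c_0}=1+\rho.$$

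Next, put $u_{\hat\theta}=(1-p)(h_{\hat\theta}-1)$. These numbers have $q$-average zero and absolute value at most $\rho$. Using $1/(1+u)=1-u+u^2/(1+u)$, we obtain

$$B_0(z)(\theta)=p\sum_{\hat\theta\in\Theta'}\frac{q(\hat\theta)}{1+u_{\hat\theta}}\le p+2\rho^2.$$

Thus $z'(\theta)\le p+\eta(g(\theta)-p)+C\eta^2$, with $C$ independent of $\eta$.

If $p\le p^*-2\eta$, this is at most $p^*$ for small $\eta$. Otherwise, $\|z-z^*\|\le4\eta+\rho\le r$ for small $\eta$. The hypothesis on $g$ then gives $z'(\theta)\le p+\eta(2\eta-\epsilon_0)+C\eta^2$, which is at most $p$ for small $\eta$. *Q.E.D.*

#### *Proof of Part (a)*

For every $\lambda>0$, there are an integer $d$ and $d$-regular graphs on arbitrarily many vertices $N$ whose normalized adjacency matrices $W$ satisfy $\|Wx\|_2\le\lambda\|x\|_2$ for all $x$ orthogonal to the constants (Lubotzky, Phillips, and Sarnak (1988)). We choose $\eta$, $\alpha$, and $\lambda$ small, in that order, and then let $N$ grow.

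Place a cell at each vertex. Every first-layer agent in cell $u$ puts weight $(1-\eta)W_{uu'}$ on the relay of cell $u'$ and weight $\eta W_{uu'}$ on its user of $F$. The network is strongly connected and has bounded degrees. Its stationary distribution gives $(1-\eta)/(2N)$ to each relay and stabilizer, $\eta/(2N)$ to each user of $F$, and $\eta/(2kN)$ to each reporter. Lemma A.1(c) yields $M=O(n^2)$.

The first layer of cell $u$ shares an interim belief $z_{ut}$, which is the $W$-average of the time-$t$ outputs. Let $z_t=N^{-1}\sum_uz_{ut}$. Since $W$ is doubly stochastic, $z_t$ is also the average output. Applying the spectral bound to each coordinate gives, along every history,

$$\frac1N\sum_u\|z_{ut}-z_t\|^2\le m\lambda^2.\tag{7}$$

Given $\mathcal F_t$, the outputs at time $t+2$ are independent across cells. By Hoeffding's inequality, there is $c'>0$, independent of $N$ and $t$, such that

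$$\Big\|z_{t+2}-\frac1N\sum_u\Phi(z_{ut})\Big\|\le\frac{\eta^2}3\tag{8}$$

except with probability at most $2me^{-c'N}$.

Choose $\alpha$ so that (5) holds and $\|B_\alpha-B_0\|\le\eta^2/3$ on $\mathcal K$. By (7) and the uniform continuity of $B_\alpha$, we can then choose $\lambda$ so that $N^{-1}\sum_uB_\alpha(z_{ut})$ is always within $\eta^2/3$ of $B_\alpha(z_t)$. We also require $m\lambda^2/r^2\le\epsilon_0$.

Let $g=N^{-1}\sum_uG_\alpha(z_{ut})$. If $\|z_t-z^*\|\le r$, then by (7) all but a fraction $\epsilon_0$ of the cells are within $2r$ of $z^*$. In that case, (5) gives $g(\theta)\le p^*-\epsilon_0$. Lemma A.3 now shows that $z_t\in\mathcal K$ and (8) together imply $z_{t+2}\in\mathcal K$.

Take the prior $\mu_0=(p^*/2)\delta_\theta+(1-p^*/2)q$. It belongs to $\mathcal K$, is fixed by $B_0$, and is at distance $p^*>r$ from $z^*$. We have $z_0=\mu_0$. The relays' time-1 posteriors are within $O(\alpha)$ of $\mu_0$, so Lemma A.3 also gives $z_1\in\mathcal K$ when $\alpha$ is small.

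A union bound over (8) shows that, for small $c>0$ and large $N$, $z_t\in\mathcal K$ for all $t\le e^{cn}$ with probability at least $1-e^{-cn}$. Agents outside the first layers form a fraction at most $3/k\le\bar p-p^*$ of the population. This proves (1).

#### *Proof of Part (b)*

Take $N$ cells and one additional DeGroot agent, the *broadcaster*. She puts weight $(1-\eta)/N$ on each relay and $\eta/N$ on each user of $F$. Every first-layer agent puts weight one on her. The broadcaster has stationary probability $1/3$, and every other agent has two-thirds of her probability in part (a). Again $M=O(n^2)$.

Besides her weak signal, the broadcaster observes an *alarm*. It sounds with probability $\alpha^2$ in state $\theta$ and with probability $\alpha$ in every other state. Silence moves any belief by $O(\alpha)$. An alarm multiplies the odds in favor of $\theta$ by $\alpha$ and preserves all ratios within $\Theta'$, so it maps $\mathcal K$ into itself.

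Let $y_t$ and $z_t$ be the broadcaster's interim and posterior beliefs at time $t$. All first-layer agents have interim belief $z_t$, and $y_{t+2}$ is the average output at time $t+2$. As before,

$$\|y_{t+2}-\Phi(z_t)\|\le\eta^2/3\tag{9}$$

except with probability at most $2me^{-c'N}$. For small $\alpha$, the belief $z_{t+3}$ is obtained from $y_{t+2}$ by a move of size at most $\eta^2/3$, possibly followed by an alarm. By (5) and Lemma A.3, $z_t\in\mathcal K$ and (9) imply $z_{t+3}\in\mathcal K$.

It remains to enter $\mathcal K$ from the given prior. Suppose that the alarm sounds in periods 1, 2, and 3, an event of probability $\alpha^6$, and that (9) holds for all $t\le e^{cn}$. We have $y_0=\mu_0$. On $\Theta'$, for small $\alpha$,

$$y_1\ge(1-\eta)\mu_0-\eta^2,\qquad y_2\ge(1-\eta)B_0(\mu_0)-\eta^2.$$

For small $\eta$ and $\alpha$, the beliefs $z_1,z_2,z_3$ are therefore bounded below on $\Theta'$ by a positive constant that depends only on $\mu_0$ and $q$. Because of the alarms, they give probability $O(\alpha)$ to $\theta$.

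By (6) and uniform convergence, taking $\alpha$ small ensures that $\|B_\alpha(z_t)-q\|\le\eta^2/3$ for $t=1,2,3$. Now $q=B_0(q)$ belongs to $\mathcal K$, and $\|q-z^*\|=2p^*>r$. Lemma A.3, applied with $z=q$, gives $z_4,z_5,z_6\in\mathcal K$. By induction, $z_t(\theta)\le p^*$ for all $1\le t\le e^{cn}$. Hence (1) has probability at least $\alpha^6/2$ for small $c$ and large $N$.

Finally, consider either part. On the event (1), at each date $1\le t\le e^{cn}$ some agent has $\zeta_{it}(\theta)\le\bar p$. By Bayes' rule, $1-\mu_{it+1}(\theta)\ge\sigma(1-\bar p)$ for that agent. Thus $T(\epsilon)\ge e^{cn}$ whenever $\epsilon$ is smaller than both $\sigma(1-\bar p)$ and the probability of (1). *Q.E.D.*

### *Proof of Proposition 1*

By Theorem 1, $F\ge H$.

(a) The probability vectors $F(P)$ and $D(P)$ both dominate $H(P)$, so $\|F(P)-D(P)\|\le2\|D(P)-H(P)\|$. A random variable $X\ge b$ with mean $d$ and harmonic mean $h$ satisfies

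$$d-h=\frac hd\,\mathbb E\frac{(X-d)^2}X\le\frac{\operatorname{Var}X}b.$$

Summing over states proves the claim.

(b) Choose a state with $\nu(\theta)>\mu(\theta)$. The harmonic mean of the reports on that state strictly exceeds $\mu(\theta)$.

(c) Apply the bound to $(1-a)\delta_\mu+a\delta_\nu$. It holds with equality at $a=0$, and comparing derivatives there gives

$$\frac{w(\nu)}{w(\mu)}\big(\nu(\theta)-\mu(\theta)\big)\ge\frac{\mu(\theta)}{\nu(\theta)}\big(\nu(\theta)-\mu(\theta)\big).$$

So $\nu(\theta)>\mu(\theta)$ implies $w(\nu)\nu(\theta)\ge w(\mu)\mu(\theta)$. By continuity and symmetry, $w(\nu)=w(\mu)$ whenever the two beliefs agree on some state. When $m\ge3$, a transfer of probability between two states leaves a third unchanged, and hence preserves $w$. Any two beliefs in $\Delta^\circ$ are joined by finitely many such transfers. *Q.E.D.*

### *Proof of Proposition 2*

Use the notation from the proof of Theorem 3, and give each agent a reporting signal and a weak signal. All agents share an interim belief $z_t$, and

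$$z_{t+1}=F\Big(\sum_\omega f_{t+1}(\omega)\,\delta_{\mathrm{BU}(z_t;\omega)}\Big),$$

where $f_{t+1}$ is the empirical distribution of the signals. If $z_t=z^*$, $\alpha=0$, and $f_{t+1}=\ell^\theta$, the right-hand side is $F(P)$.

By continuity, there are $\alpha,\beta>0$ such that $z_{t+1}(\theta)\le p^*$ whenever $z_t=z^*$ and $\|f_{t+1}-\ell^\theta\|\le\beta$. With two states, monotonicity of $F$ and of Bayes' rule extends this conclusion to every $z_t$ with $z_t(\theta)\le p^*$.

Choose a prior with $\mu_0(\theta)\le\min_j\nu_j(\theta)$. Monotonicity gives $z_0(\theta)\le F(P)(\theta)<p^*$. Hoeffding's inequality and a union bound over dates complete the proof. *Q.E.D.*

### *Proof of Proposition 3*

Let $\Theta=\{\theta,\theta_1,\theta_2\}$. The rule $F$ gives each state its harmonic mean and divides the remaining probability between $\theta_1$ and $\theta_2$. The share of $\theta_1$ is a continuous function of $D(P)(\theta_1)-D(P)(\theta_2)$, equal to one above $1/10$ and to zero below $-1/10$. By Theorem 1, $F$ is reliable.

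Each of two agents puts weight $2/3$ on herself. Let $j$ denote the agent other than $i$. Agent $i$ has $\ell_i^{\theta_i}=\ell_i^\theta$, while her likelihood ratio $L_{it}=\ell_i^{\theta_j}(\omega_{it})/\ell_i^\theta(\omega_{it})$ satisfies $\mathbb E\log L_{it}<\log\beta$ for a small $\beta>0$. A random walk with negative drift stays nonpositive forever with positive probability. So, with positive probability, $\prod_{r\le t}L_{ir}\le\beta^t$ for both agents and all $t$.

On this event, write $o_{it}=\mu_{it}(\theta_j)/\mu_{it}(\theta)$. We claim that, for all $t\ge1$,

$$o_{it}\le5^{t-1}\prod_{r\le t}L_{ir},\qquad\Big|\frac1{\mu_{it}(\theta)}-2\Big|\le\beta+\sum_{r=1}^{t-1}(5\beta)^r.$$

Both statements hold at $t=1$. If they hold at $t$, agent $i$'s belief is within $O(\beta)$ of an even split between $\theta$ and $\theta_i$. Then $D(P_{it})(\theta_i)-D(P_{it})(\theta_j)=1/6+O(\beta)$, and she assigns all the remaining probability to $\theta_i$.

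Consequently, $1/\zeta_{it}(\theta)$ is an average of the two agents' reciprocal beliefs in $\theta$, and is at most 3. Also, $\zeta_{it}(\theta_j)\le\frac32\mu_{it}(\theta_j)$. Her interim odds of $\theta_j$ against $\theta$ are thus at most $5o_{it}$, which gives the first statement at $t+1$. Her signal leaves the odds of $\theta_i$ against $\theta$ unchanged. It therefore moves her reciprocal belief in $\theta$ by at most $\max\{5o_{it},o_{it+1}\}\le(5\beta)^t$, which gives the second.

Both beliefs in $\theta$ thus remain near $1/2$ forever. *Q.E.D.*

### *Proof of Theorem 4*

We keep the notation from the proof of Theorem 2. Statements (3) and (4) did not use experts and remain valid. Implicit constants below depend only on $\sigma$, $\epsilon$, and the prior.

*Step 1: Comparison with a linear system.* Condition (2) implies $s_{it}\ge\kappa\|\zeta_{it}-D(P_{it})\|$. Define

$$\xi_{it+1}=\frac1{\mu_{it+1}(\theta)}-\frac1{\zeta_{it}(\theta)}.$$

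Given $\mathcal F_t$, these variables are independent and centered, and $V_{t+1}-\mathbb E_tV_{t+1}=v\cdot\xi_{t+1}$.

Fix $\hat\theta\ne\theta$, and write $y_{it}=\mu_{it}(\hat\theta)$ and $L_{it}=\ell_i^{\hat\theta}(\omega_{it})/\ell_i^\theta(\omega_{it})$. Bayes' rule gives $y_{it+1}(1+\zeta_{it}(\theta)\xi_{it+1})=L_{it+1}\zeta_{it}(\hat\theta)$. Hence

$$y_{it+1}\le L_{it+1}(Ay_t)_i+L_{it+1}\frac{s_{it}}\kappa+|\xi_{it+1}|.\tag{10}$$

*Step 2: The accumulated error.* Let $\bar V=4V_0/\epsilon$ and $\tau=\inf\{t:V_t>\bar V\}$. By Ville's inequality, $\mathbb P(\tau<\infty)\le\epsilon/4$. By (3), $\sum_t\mathbb E[v\cdot s_t]\le V_0$, and the stopped process $V_{t\wedge\tau}$ stays in $[0,\bar V/\sigma]$.

On this interval, the function $\phi(V)=2\bar VV/\sigma-V^2$ is nonnegative and increasing. On the event $\{t<\tau\}$, we therefore have $\mathbb E_t\phi(V_{t+1})\le\phi(V_t)-\operatorname{Var}_tV_{t+1}$. Summing over $t$,

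$$\sum_{t\ge0}\mathbb E\Big[\mathbb I_{\{t<\tau\}}\sum_iv_i^2\xi_{it+1}^2\Big]\le\phi(V_0)=O(1).$$

Let $E_t=\mathbb E\big[\mathbb I_{\{t<\tau\}}\sum_iv_i(s_{it}/\kappa+|\xi_{it+1}|)\big]$. The Cauchy–Schwarz inequality and $n\le M$ give $\sum_{t<T}E_t=O(1/\kappa+\sqrt{MT})$.

Divide the first $T=Jw$ periods into $J$ windows of length $w$. Some window, with a deterministic starting date $r$, satisfies

$$E:=\sum_{t=r}^{r+w-1}E_t=O\Big(\frac1{\kappa J}+\sqrt{\frac{Mw}J}\Big).\tag{11}$$

This window does not depend on $\hat\theta$.

*Step 3: Learning within the window.* Define $u_r=y_r$ and $u_{it+1}=L_{it+1}(Au_t)_i$. Since the society is $\sigma$-identified, Lemma A.2 applies and gives $\mathbb E\sqrt{v\cdot u_{r+w}}\le\sqrt2\,e^{-\gamma w}$.

Let $d_{it}=\mathbb I_{\{t\le\tau\}}(y_{it}-u_{it})^+$. By (10), together with $\mathbb E_tL_{it+1}=1$ and $vA=v$,

$$\mathbb E[v\cdot d_{t+1}]\le\mathbb E[v\cdot d_t]+E_t.$$

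Since $d_r=0$, it follows that $\mathbb E[v\cdot d_{r+w}]\le E$.

Put $b=\epsilon^2/\big(8mM(1+M\bar V)\big)$, which is of order $M^{-2}$. Choose $w=O(M^2\log M)$ so that $\sqrt{2/b}\,e^{-\gamma w}\le\epsilon/(4m)$. Using (11), choose $J=O(M^2/\kappa+M^5w)$ so that $E/b\le\epsilon/(4m)$.

By Markov's inequality and a union bound, with probability at least $1-3\epsilon/4$ we have both $\tau=\infty$ and $\sum_iv_i\mu_{i,r+w}(\hat\theta)\le2b$ for every $\hat\theta\ne\theta$. On this event, $1/\mu_{i,r+w}(\theta)\le1+M\bar V$ for all $i$, and so

$$V_{r+w}\le2mb(1+M\bar V)=\frac{\epsilon^2}{4M}.$$

By Ville's inequality, the probability that this inequality holds and that $V_t$ later exceeds $\epsilon/M$ is at most $\epsilon/4$. Since $r+w\le Jw$ and $\theta$ was arbitrary, (4) gives

$$T(\epsilon)=O\big(M^4\log M/\kappa+M^9\log^2M\big)=O(M^{10}/\kappa).$$

*Q.E.D.*

### *Proof of Corollary 1*

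Every $\sigma$-informed society is $\sigma$-identified. Fully reliable rules are therefore reliable and satisfy the harmonic bound, which is preserved under limits.

Conversely, suppose that $F\ge H$. Let $Z=\sum_\theta H(\theta)$ and $F_\lambda=(1-\lambda)F+\lambda H/Z$ for $\lambda\in(0,1)$. Then $F_\lambda\ge(1+\lambda(1-Z))H$. Since $F_\lambda$ and $D$ both dominate $H$, we have $\|F_\lambda-D\|\le2(1-Z)$. Thus $F_\lambda$ has margin $\lambda/2$, as does $D$. By Theorem 4, $F_\lambda$ is fully reliable, and $\|F_\lambda-F\|\le2\lambda$ everywhere. *Q.E.D.*
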